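\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def \mcb {{\mathcal B}}
\def \mcd {{\mathcal D}}
\def \mck {{\mathcal K}}
\def \mcn {{\mathcal N}}
\def \mco {{\mathcal O}}
\def \mcs {{\mathcal S}}
\def \mcx {{\mathcal X}}
\def \mbr {{\mathbb R}}
\def \mbc {{\mathbb C}}
\def \hc {\widehat{\mathbb C}}
\def \one {{\mathbf 1}}
\def \eps {\epsilon}
\def \p {\partial}

\begin{document}
\title[Receptive fields in limited angle tomography]{Sharp receptive fields for post-processing in limited angle tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks that post-process the limited angle filtered backprojection (FBP) are used to enlarge the visible cone of frequencies. For noiseless parallel beam data in the plane, we find the critical radius of the receptive field for producing the FBP of a wider angular range exactly. On single disks of radius at most $a$, widening the half-angle from $\delta$ to $\delta+\eps$ takes radius $a(1-\sin\delta/\sin(\delta+\eps))$. On ellipses of unknown intensity with semi-axes at most $a$, it takes radius $a$ for every $\eps>0$. The obstruction is that the FBP is constant across the invisible edges. We classify the piecewise constant images whose FBP is constant on an open set. Among bounded convex domains, only ellipses have this property.
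\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}
Fix $\delta\in(0,\pi/2)$, write $v(\theta)=(\cos\theta,\sin\theta)$, and put $\mcs_\delta=\{v(\theta):|\theta|\le\delta\}$. In limited angle tomography, a real compactly supported function $f$ on $\mbr^2$ is known through its integrals $Rf(p,v)$ over the lines $x\cdot v=p$ with $v\in\mcs_\delta$. The filtered backprojection (FBP) of these data is
\begin{equation}\label{eq-fbp}
L_\delta f(x)=\frac1{2\pi}\int_{-\delta}^{\delta}(|D_p|Rf)(x\cdot v(\theta),v(\theta))\,d\theta .
\end{equation}
By the Fourier slice theorem, $L_\delta$ multiplies $\hat f$ by the characteristic function of the double cone $\mck_\delta=\mbr\mcs_\delta$. In particular $L_{\pi/2}$ is the identity. Edges with normals outside $\mck_\delta$ are invisible \cite{Qui}, and the inversion is exponentially ill-posed \cite{Dav,KRS}.

A common remedy is to feed the FBP to a convolutional network, see for example \cite{Jin,GuYe}. Wang and Zhong \cite{WZ} proposed an explanation of its success. Let $\mcd_{N,\eps}$ consist of the functions supported in the unit disk whose $L^2$ norm is at most $N$ times the $H^{-1/2}$ norm of their part in the larger cone $\mck_{\delta+\eps}$. They proved that the data control this part on $\mcd_{N,\eps}$ when $\eps$ is small in terms of $N$. The network enters their theory only through an assumed approximation property. In their experiments, a U-Net trained on ellipses produces artifacts on large disks, which they attribute to such disks leaving $\mcd_{N,\eps}$. The size of the receptive field is often discussed on empirical grounds, see \cite{GuYe,KDLD}, but we know of no earlier lower bound for it in this problem.

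In this paper we determine how far the cone can be enlarged by a network whose output at $x$ depends on the FBP in the disk $\mcb(x,r)$. The task is to return $L_{\delta+\eps}f$ from noiseless $L_\delta f$, where $0<\eps\le\pi/2-\delta$. For single disks of positive intensity and radius at most $a$, the critical value of $r$ is
\begin{equation}\label{eq-crit}
a\Big(1-\frac{\sin\delta}{\sin(\delta+\eps)}\Big).
\end{equation}
Thus a small receptive field gains the angle $\eps\sim(r/a)\tan\delta$ and no more. For ellipses of unknown intensity with semi-axes at most $a$, the critical value is $a$, however small $\eps$ is. This is also the critical value for all of $L^2(\mcb(0,a))$, while for polygonal images it is zero, see Theorem \ref{thm-main}. The lower bounds hold for every depth, width and training procedure. The matching upper bounds concern exact data and assert no stability. We also compute the least training loss on one disk, and show that it is approached by networks with one hidden layer. The failure on large disks occurs inside $\mcd_{N,\eps}$ with $N$ fixed.

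The lower bounds come from the fact that the FBP of an ellipse is constant on a neighborhood of its invisible edges. To prove sharpness, we need to know when else an FBP can be constant on an open set. Theorem \ref{thm-class} answers this for piecewise constant images of finite perimeter. Such an image must be a combination of winding numbers of real algebraic curves, subject to two explicit conditions, and these conditions are sufficient. It follows that ellipses are the only bounded convex examples.

Constancy inside the ellipse is a version of Eshelby's uniformity property \cite{Esh}, whose converse for the Newtonian potential and isotropic elasticity is treated in \cite{KaMi,Liu}. There the field is analytic inside the body. Our multiplier is discontinuous, and no such regularity is available beforehand. In tomography, the closest result we know is that of Agranovsky, Koldobsky, Ryabogin and Yaskin \cite{AKRY}. They characterize ellipsoids among smooth convex bodies in even dimensions by the property that the Hilbert transform of every projection is polynomial on the support of that projection. Ellipses also govern supports of Radon transforms \cite{Bom} and nonuniqueness in the interior problem \cite{Hag}. Our hypothesis concerns only one angular average on an arbitrarily small set. Equivalently, it is a local condition on the double Hilbert transform, whose globally invariant sets are studied in \cite{ADPP}.

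Section \ref{sec-hull} computes the FBP of an ellipse, Section \ref{sec-rigid} proves the classification, and Section \ref{sec-field} finds the critical radii. We return to the disk experiment in Section \ref{sec-disk} and conclude in Section \ref{sec-conclude}.

\section{The visible hull}\label{sec-hull}
Let $E$ be an open solid ellipse and put $v_\pm=v(\pm\delta)$. The \emph{visible hull} $H_\delta(E)$ is the set of points $x$ such that every line through $x$ with normal in $\mcs_\delta$ meets $E$. It consists of $E$ and two pointed caps that cover the invisible edges. If we use only the normals $v_\pm$, we get an open parallelogram $\Pi_\delta(E)\supset H_\delta(E)$. Its remaining two corners form the set
\[
C_\delta(E)=\Pi_\delta(E)\setminus\overline{H_\delta(E)} .
\]

We start with the unit disk $\mcb$. The Hilbert transform of $(1-p^2)_+^{1/2}$ is $p-\operatorname{sgn}(p)(p^2-1)_+^{1/2}$. Differentiating this classical formula gives
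\[
|D_p|R\one_\mcb(p,v)=2-2k(p),\qquad k(p)=\frac{|p|}{\sqrt{p^2-1}}\one_{\{|p|>1\}} .
\]
Hence, for $0<\beta\le\pi/2$,
\begin{equation}\label{eq-disk}
L_\beta\one_\mcb(x)=\frac{2\beta}{\pi}-\mu_x([-\beta,\beta]),\qquad d\mu_x=\frac1\pi k(x\cdot v(\theta))\,d\theta .
\end{equation}
We regard $\mu_x$ as a measure on $\mbr/\pi\mathbb Z$. It is zero for $|x|\le1$. For $|x|>1$ its support is the arc $\{\theta:|x\cdot v(\theta)|\ge1\}$, which is centered at the direction of $x$. The substitution $q=x\cdot v'(\theta)$ shows that its mass is
\[
\frac1\pi\int_{q^2<|x|^2-1}(|x|^2-1-q^2)^{-1/2}dq=1.
\]
For disks, we always use the pointwise values given by \eqref{eq-disk} and scaling.

\begin{lemma}\label{lem-flat}
We have $\Pi_\delta(E)\cap\p H_\delta(E)\subset\p E$, and there is $\kappa_\delta(E)\in(0,1)$ such that
\[
L_\delta\one_E=\kappa_\delta(E)\ \text{ on }H_\delta(E),\qquad L_\delta\one_E=\kappa_\delta(E)-1\ \text{ on }C_\delta(E).
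\]
If $E$ has semi-axes $a$ and $\lambda a$ along the $x_1$ and $x_2$ axes, then $\kappa_\delta(E)=\frac2\pi\arctan(\lambda\tan\delta)$. If $E$ is a disk, then $L_\beta\one_E=2\beta/\pi-1$ on $C_\delta(E)$ for all $\beta\in[\delta,\pi/2]$.
\end{lemma}

\begin{proof}
Let $E=\mcb$. At a point $x\in\Pi_\delta\cap\p H_\delta$, the function $|x\cdot v(\theta)|$ on $[-\delta,\delta]$ attains its maximum $1$ in the interior, so $|x|=1$. If $x\in\Pi_\delta$, the support of $\mu_x$ avoids $\pm\delta$. It is therefore disjoint from $[-\delta,\delta]$ when $x\in H_\delta$, and contained in $(-\delta,\delta)$ when $x\in C_\delta$. Now apply \eqref{eq-disk}.

For $E=x_0+Q\mcb$, the substitution $x=x_0+Qy$ replaces $E$ by $\mcb$ and $\mck_\delta$ by $Q^T\mck_\delta$. The latter is a rotation of some $\mck_{\delta'}$, so $\kappa_\delta(E)=2\delta'/\pi$. If $Q=\operatorname{diag}(a,\lambda a)$, then $\tan\delta'=\lambda\tan\delta$.
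\end{proof}

\section{The rigidity}\label{sec-rigid}
We call $f$ \emph{piecewise constant} if it is a finite real linear combination of characteristic functions of bounded sets of finite perimeter. Then $f$ takes finitely many values, and it is a step function on almost every line in any given direction \cite[Section 3.11]{AFP}.

We work in the coordinates $s=x\cdot v_+$, $t=x\cdot v_-$. The frequency $\eta_1v_++\eta_2v_-$ lies in $\mck_\delta$ exactly when $\eta_1\eta_2\ge0$. Thus
\begin{equation}\label{eq-hilb}
2L_\delta=I+\operatorname{sgn}(D_s)\operatorname{sgn}(D_t).
\end{equation}

We recall some notions about real curves, see \cite{GrHa}. Let $\hc$ be the Riemann sphere and let $X\subset\hc^2$ be an irreducible algebraic curve invariant under complex conjugation. Write $(S,T):\widetilde X\to X$ for its normalization, which is injective outside a finite set. Conjugation lifts to an involution $P\mapsto P^*$ of $\widetilde X$. Its fixed set $\gamma$ is a finite union of circles and contains all but finitely many of the points where $S$ and $T$ are both real. Either $\widetilde X\setminus\gamma$ is connected, or it has two components $X^\pm$, which are exchanged by the involution and have boundary $\gamma$.

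We call $X$ \emph{admissible} if there are two components and $S,T$ are finite on $\gamma$. No line is admissible, while every ellipse is. For admissible $X$, put $\nu=\pm1$ on $X^\pm$, orient $\gamma$ as $\p X^+$, and let $n_X(s,t)$ be the winding number of $(S,T)(\gamma)$ about $(s,t)$. This function jumps by $\pm1$ across the curve, apart from finitely many points. Distinct irreducible curves meet in a finite set, so their winding numbers are linearly independent.

\begin{theorem}\label{thm-class}
Let $f\ne0$ be piecewise constant, and suppose that $L_\delta f$ is constant on a nonempty open set $U$. Then
\begin{equation}\label{eq-wind}
f=\sum_j c_j n_{X_j}
\end{equation}
for finitely many distinct admissible curves $X_j$ and real $c_j\neq0$. Moreover:
\begin{enumerate}[(a)]
\item $S_j^{-1}(s)\cup T_j^{-1}(t)\subset\gamma_j$ for all $j$ and all $(s,t)\in U$;
\item counting poles with multiplicity and setting $1/\infty=0$,
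\[
\sum_jc_j\sum_{S_j(P)=\infty}\frac{\nu(P)}{T_j(P)-t}\equiv0,\qquad
\sum_jc_j\sum_{T_j(P)=\infty}\frac{\nu(P)}{S_j(P)-s}\equiv0 .
\]
\end{enumerate}
Conversely, \eqref{eq-wind}, (a) and (b) imply that $L_\delta f$ is locally constant on $U$ outside the curves $X_j$ and finitely many lines.
\end{theorem}

The proof uses four classical results.
\begin{itemize}
\item \emph{Edge of the wedge} \cite{Rud}. Let $\mbc_\pm$ be the upper and lower half-planes. If holomorphic functions on $\mbc_+^2$ and $\mbc_-^2$ have the same distributional boundary value on an open subset of $\mbr^2$, they have a common holomorphic extension to a complex neighborhood of that subset.
\item \emph{Luzin--Privalov} \cite[Chapter 8]{CoLo}. A meromorphic function on a disk or half-disk with nontangential limit zero on a boundary set of positive length vanishes identically.
\item \emph{Alexander's reflection theorem} \cite{Ale}, see also \cite[Section 20]{Chi}. If a closed analytic subset of $\mbc^2\setminus\mbr^2$ has pure dimension one and is invariant under conjugation, then its closure is an analytic curve in $\mbc^2$.
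\item \emph{Chow's theorem} \cite{Chi}. A closed analytic subset of $\hc^2$ is algebraic.
\end{itemize}
We also use a fact from linear algebra. Let $h$ be a power series over a field. The equation $qh=p$, for polynomials $p$ and $q\ne0$ with given degree bounds, is a homogeneous linear system in finitely many unknowns. It is solvable exactly when all maximal minors vanish, and these are countably many polynomials in the coefficients of $h$.

\begin{proof}[Proof of Theorem \ref{thm-class}]
Let $f$ be supported in $K=[-M,M]^2$ and put $\mco=\hc\setminus[-M,M]$. The function
\[
F(z,w)=\frac1{(2\pi i)^2}\iint\frac{f(s,t)}{(s-z)(t-w)}\,ds\,dt
\]
is holomorphic on $\mco^2$. Its $L^2$ boundary values from $\mbc_+^2$ and $\mbc_-^2$ are the Fourier projections of $f$ onto the first and third quadrants. Their sum is $L_\delta f$.

For almost every $s$, let $J(s,t)$ be the jump of $f(s,\cdot)$ at $t$, and put
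\[
\rho(s,w)=\int\frac{f(s,t)}{(t-w)^2}\,dt=\sum_t\frac{J(s,t)}{t-w}.
\]
The sum is finite, and the nonzero jumps lie in a fixed finite set $V\subset\mbr\setminus\{0\}$. For nonreal $w$, Plemelj's formula gives
\begin{equation}\label{eq-plem}
2\pi i\,\big(F_w(s+i0,w)-F_w(s-i0,w)\big)=\rho(s,w)
\end{equation}
for almost every $s$. The limits are nontangential, and the formula also holds for all derivatives in $w$.

\emph{Step 1: a local splitting.} Let $L_\delta f=c$ on $U$ and fix $(s_0,t_0)\in U$. By the edge of the wedge theorem, there are disks $\Delta,\Delta'$ centered at $s_0,t_0$ and a holomorphic function $G$ on $\Delta\times\Delta'$ with
\[
G=F\ \text{ on }\Delta_+\times\Delta'_+,\qquad G=c-F\ \text{ on }\Delta_-\times\Delta'_- .
\]
Here the subscripts denote upper and lower halves. On $\Delta_-\times\Delta'_+$, define
\[
A=2\pi i(G-F),\qquad B=2\pi i(G+F-c).
\]
Then
\begin{equation}\label{eq-split}
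dB-dA=4\pi i\,dF .
\end{equation}
Put $I_0=\Delta\cap\mbr$. Since $G(s,w)=F(s+i0,w)$ for $s\in I_0$ and $w\in\Delta_+'$, we get from \eqref{eq-plem} that
\begin{equation}\label{eq-bv}
A_w(s-i0,w)=\rho(s,w)\quad\text{for a.e. }s\in I_0,
\end{equation}
together with all derivatives in $w$. In the same way, $B_z(z,t+i0)=\int f(s,t)(s-z)^{-2}ds$ for $z\in\Delta_-$ and almost every $t\in\Delta'\cap\mbr$.

\emph{Step 2: rationality in one variable.} The meromorphic functions on $\Delta_-$ with finite nontangential limits almost everywhere on $I_0$ form a field $\mathbb F$, by the Luzin--Privalov theorem. It contains the Taylor coefficients of $A_w(z,\cdot)$ at a fixed point of $\Delta'_+$. Choose $n$ so that $\rho(s,\cdot)$ has exactly $n$ poles for $s$ in a set $I_1\subset I_0$ of positive measure.

Consider the system $qA_w=p$ with $\deg q\le n$ and $\deg p<n$. By \eqref{eq-bv}, its maximal minors have limit zero almost everywhere on $I_1$, so they vanish. Thus it has a solution with $p,q\in\mathbb F[w]$ and $q$ monic. For almost every $s\in I_1$ we have $q(s,\cdot)\rho(s,\cdot)=p(s,\cdot)$. Hence $\deg q=n$, and $q(s,\cdot)$ has simple roots and divides $\prod_{e\in V}(p+eq_w)(s,\cdot)$. So $q$ has nonzero discriminant. Applying Luzin--Privalov to the remainder of the division, we see that $q$ divides the same product in $\mathbb F[w]$.

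It follows that for $z$ in a small disk $\Delta_0\subset\Delta_-$,
\[
A_w=\sum_{k=1}^n\frac{e_k}{\tau_k(z)-w},\qquad A_z=g(z)-\sum_{k=1}^n\frac{e_k\tau_k'(z)}{\tau_k(z)-w},
\]
with constants $e_k\in V$, distinct holomorphic roots $\tau_k$, and a holomorphic function $g$. The second formula follows from the first because $A_{zw}=A_{wz}$. By the same argument, $B_z$ and $B_w$ have analogous expressions, rational in $z$, for $w$ in a disk $\Delta_0'\subset\Delta_+'$.

\emph{Step 3: an algebraic curve.} By \eqref{eq-split} and the expressions for $dB$, the Taylor coefficients of $A_z(z,\cdot)$ and $A_w(z,\cdot)$ at the center of $\Delta_0'$ continue meromorphically to $z\in\mco$. The minors that express rationality in $w$ vanish on $\Delta_0$, hence on the connected set $\mco$. So $A_z$ and $A_w$ are rational functions of $w$ with coefficients meromorphic on $\mco$. The function $A_w$ still has a numerator of degree less than $n$ and a denominator of degree $n$ with nonzero discriminant.

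Thus $dA$ extends to a closed meromorphic $1$-form $\omega_1$ on $\mco\times\hc$. Likewise $dB$ extends to a closed meromorphic $1$-form $\omega_2$ on $\hc\times\mco$. Their difference $4\pi i\,dF$ is holomorphic on the overlap $\mco^2$. Hence their polar sets glue to an analytic curve $Y$, possibly empty, in
\[
(\mco\times\hc)\cup(\hc\times\mco)=\hc^2\setminus K .
\]
Let $X$ be the closure in $\hc^2$ of the union of $Y$ and its conjugate. Real points are nowhere dense in a complex curve, so Alexander's theorem shows that $X$ is analytic near $K$. By Chow's theorem it is algebraic.

\emph{Step 4: the form of $f$.} At a smooth point $P$ of $X\setminus K$, let $m(P)=-\frac1{2\pi i}\oint\omega_l$, where the integral is over a small positively oriented circle transverse to $X$. Either form that is defined near $P$ may be used. Since the forms are closed, $m$ is locally constant. For generic $z$, the function $A_w(z,\cdot)$ has simple poles and vanishes at infinity, so
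\begin{equation}\label{eq-pf}
A_w(z,w)=\sum_{\tau\in\mbc:\,(z,\tau)\in X}\frac{m(z,\tau)}{\tau-w}.
\end{equation}
Near any real $s$ outside a finite set, the roots $\tau=\tau_k(z)$ in this sum are distinct and holomorphic, and $m(z,\tau_k(z))$ takes constant values $m_k^\pm$ for $\pm\operatorname{Im}z>0$. For $w\in\Delta_0'$ the function $B_w(\cdot,w)$ is rational, so it has no jump across the real axis. Using \eqref{eq-plem} and \eqref{eq-split} for a countable dense set of such $w$, we obtain
\[
\sum_k\frac{m_k^--m_k^+}{\tau_k(s)-w}=2\rho(s,w)
\]
for almost every $s$, as an identity of rational functions. Therefore $f(s,\cdot)$ jumps only at the real roots $\tau_k(s)$, and the jumps are $(m_k^--m_k^+)/2$.

A component of $X$ that is not invariant under conjugation has finitely many real points and can be ignored. On an invariant component, $m$ is constant on each component of the complement of $\gamma$, apart from a finite set. If there are two such constants and $S$ or $T$ has a pole on $\gamma$, then an arc of $\gamma$ is mapped outside $K$ and the constants agree. So jumps come only from the admissible components $X_j$ for which
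\[
c_j:=\tfrac12\big(m(X_j^-)-m(X_j^+)\big)\ne0 .
\]
Where $S_j$ increases along $\gamma_j$, the half $X_j^+$ is locally given by $\operatorname{Im}S_j>0$. There $f(s,\cdot)$ jumps by $c_j$ and $n_{X_j}(s,\cdot)$ jumps by $1$. Where $S_j$ decreases, both signs change. Since both sides of \eqref{eq-wind} have compact support, this proves \eqref{eq-wind}.

\emph{Step 5: condition (a).} Compare \eqref{eq-bv} with \eqref{eq-pf}. For almost every $s\in I_0$ we find $m(s,\tau)=0$ at all nonreal roots $\tau$. Suppose that such an $s$, outside a finite set, equals $S_j(P)$ with $P\notin\gamma_j$. Then $m(P)=m(P^*)=0$, contradicting $c_j\ne0$. So the open set $S_j(\widetilde X_j\setminus\gamma_j)$ meets $I_0$ in a null set, and hence not at all. This gives $S_j^{-1}(s_0)\subset\gamma_j$. The operator \eqref{eq-hilb} is symmetric in $s,t$ and the curves in \eqref{eq-wind} are determined by $f$, so also $T_j^{-1}(t_0)\subset\gamma_j$.

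\emph{Step 6: condition (b) and the converse.} Now assume only \eqref{eq-wind} and (a). For nonreal $z,w$, put $\phi_j=(S_j-z)^{-1}(T_j-w)^{-1}dS_j$. Green's formula gives $(2\pi i)^2F_w=\sum_jc_j\oint_{\gamma_j}\phi_j$. Averaging the residue theorem on the two halves, we get
\begin{equation}\label{eq-res}
4\pi i\,F_w(z,w)=\sum_jc_j\sum_{P}\nu(P)\operatorname{res}_P\phi_j .
\end{equation}
Take $(s,t)\in U$ outside the curves, with $s$ and $t$ regular values of all $S_j$ and $T_j$, and let $(z,w)$ be close to $(s,t)$. The poles with $S_j=z$ or $T_j=w$ are simple, and their residues are holomorphic near $(s,t)$. By (a) they lie near $\gamma_j$. Each of them changes from one half to the other when $(z,w)$ passes from $\mbc_+^2$ to $\mbc_-^2$. They therefore cancel in the sum of the two boundary values of \eqref{eq-res}. Only the poles of $S_j$ remain, and
\[
2\pi i\,\p_tL_\delta f(s,t)=-\sum_jc_j\sum_{S_j(P)=\infty}\frac{\nu(P)}{T_j(P)-t}.
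\]
Up to sign, the symmetric formula holds for $\p_sL_\delta f$. So $L_\delta f$ is constant near $(s,t)$ if and only if (b) holds.
\end{proof}

We remark that there are examples of every even degree. Take a nonsingular real projective plane curve of degree $2k$ with $k$ nested ovals in $\mbr^2$. Every real line through a point inside the innermost oval meets the curve only at real points. Projection from that point shows that the curve is admissible, and (a) holds there. The points at infinity are nonreal, so $S$ and $T$ have the same poles and (b) is automatic. These are the curves in Arnold's theorem on the attraction of hyperbolic layers \cite{Arn}. For convex domains the answer is simpler.

\begin{theorem}\label{thm-convex}
Let $\Omega\subset\mbr^2$ be a nonempty bounded open convex set. Then $L_\delta\one_\Omega$ is constant on some nonempty open set if and only if $\Omega$ is an ellipse.
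\end{theorem}

\begin{proof}
Ellipses have this property by Lemma \ref{lem-flat}. For the other direction, apply Theorem \ref{thm-class}. Each circle of each $\gamma_j$ is mapped into the Jordan curve $\p\Omega$, injectively outside a finite set, and hence onto it. So there is only one curve $X$. A generic line meets $\p\Omega$ at most twice, so (a) gives $\deg S,\deg T\le2$. Neither function is injective on $\gamma$. Hence $X$ has bidegree $(2,2)$. Its arithmetic genus is one, so it has at most one singular point.

The poles $P,P^*$ of $S$ lie in opposite halves, and (b) says that $T(P)=T(P^*)$. Thus $X$ has a singular point on $\{\infty\}\times\hc$. By symmetry it has one on $\hc\times\{\infty\}$. The singular point must be $(\infty,\infty)$. This means that the monomials $z^2w^2$, $z^2w$ and $zw^2$ are absent from the equation of $X$. So $\p\Omega$ is a bounded conic.
\end{proof}

\begin{corollary}\label{cor-ell}
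Let $f=\sum_jc_j\one_{E_j}$ be a finite sum with distinct ellipses $E_j$ and $c_j\ne0$. If $L_\delta f$ is constant on an open disk $U$, then for each $j$ either $U\subset H_\delta(E_j)$ or $U\subset C_\delta(E_j)$.
\end{corollary}

\begin{proof}
By linear independence, the curves in \eqref{eq-wind} are the given ellipses. Since $U$ is open, (a) gives $U\subset\Pi_\delta(E_j)$ for all $j$. By Lemma \ref{lem-flat}, $L_\delta f$ jumps by $\pm c_j$ across $U\cap\p H_\delta(E_j)$, except at the finitely many points that lie on another ellipse. So $U$ does not meet $\p H_\delta(E_j)$.
\end{proof}

\section{The critical receptive field}\label{sec-field}
An operator $\mcn$ is \emph{$r$-local} if
\[
\mcn g(x)=\Phi_x\big(g(x+\cdot)|_{\mcb(0,r)}\big)
\]
for some maps $\Phi_x:L^2(\mcb(0,r))\to\mbr$. It is \emph{convolutional} if $\Phi_x$ does not depend on $x$. We impose no regularity on $\Phi_x$. Any network made of compactly supported filters, pointwise activations, local pooling, upsampling and skip connections is $r$-local, with $r$ the radius of its receptive field.

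For a data set $\mcd$, let $r_\eps(\mcd)$ be the infimum of all $r>0$ for which some $r$-local operator satisfies
\begin{equation}\label{eq-task}
\mcn L_\delta f=L_{\delta+\eps}f\quad\text{a.e., for every }f\in\mcd .
\end{equation}
The case $\delta+\eps=\pi/2$ is the recovery of $f$ itself. Let $\mcd^{\rm disk}_a$ consist of the functions $c\one_E$, where $c>0$ and $E$ is a disk of radius at most $a$ with any center. Define $\mcd^{\rm ell}_a$ in the same way, using ellipses with semi-axes at most $a$. Let $\mcd^{\rm poly}$ be the span of the characteristic functions of bounded polygons.

\begin{theorem}\label{thm-main}
Let $a>0$ and $0<\delta<\beta=\delta+\eps\le\pi/2$. Then
\begin{enumerate}
\item $r_\eps(\mcd_a^{\rm disk})=a(1-\sin\delta/\sin\beta)$;
\item $r_\eps(\operatorname{span}\mcd_a^{\rm disk})=a\max\{1-\sin\delta/\sin\beta,\ \tan^2(\delta/2)\}$;
\item $r_\eps(\mcd_a^{\rm ell})=r_\eps(\operatorname{span}\mcd_a^{\rm ell})=r_\eps(L^2(\mcb(0,a)))=a$;
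\item $r_\eps(\mcd^{\rm poly})=0$.
\end{enumerate}
For each $r$ below the critical value in (1)--(3), the data set contains two images for which no $r$-local operator satisfies \eqref{eq-task}.
\end{theorem}

\begin{proof}
For the lower bounds, we find two images and an open set of points $x$ such that their FBPs agree on $\mcb(x,r)$ while their images under $L_\beta$ differ at $x$.

Let $r<a(1-\sin\delta/\sin\beta)$. Choose $b<a$ so close to $a$ that the inequality remains true with $b$ in place of $a$. Then choose $y$ with
\[
\frac b{\sin\beta}<y<\min\Big\{\frac a{\sin\beta},\frac{b-r}{\sin\delta}\Big\}.
\]
For $x$ near $(0,y)$, the window $\mcb(x,r)$ lies in $H_\delta(\mcb(0,b))$. So the FBPs of $\one_{\mcb(0,a)}$ and $\one_{\mcb(0,b)}$ both equal $2\delta/\pi$ there. However, $x$ lies in $H_\beta(\mcb(0,a))$ and outside the closure of $H_\beta(\mcb(0,b))$. By \eqref{eq-disk},
\[
L_\beta\one_{\mcb(0,b)}(x)<2\beta/\pi=L_\beta\one_{\mcb(0,a)}(x).
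\]
This proves the lower bound in (1) and the first one in (2).

Next let $r<a\tan^2(\delta/2)$, which is equivalent to $(a+r)\cos\delta<a-r$. Take $x_0=(y,0)$ with $a+r<y<(a-r)/\cos\delta$, and put $E=\mcb(0,a)$, $E'=\mcb(x_0,a)$. For $x$ near $x_0$, the window lies in $\Pi_\delta(E)\setminus\overline E$ and contains $x_0\in C_\delta(E)$. By Lemma \ref{lem-flat} it lies in $C_\delta(E)$. It also lies in $E'$. So the FBPs of $\one_E$ and $(1-\frac{\pi}{2\delta})\one_{E'}$ both equal $2\delta/\pi-1$ on the window. The required outputs are $2\beta/\pi-1$ and $2\beta/\pi-\beta/\delta$, which differ. This proves the second lower bound in (2).

Finally let $r<a$. Let $E_\lambda$ be the centered ellipse with semi-axes $a,\lambda a$ as in Lemma \ref{lem-flat}, and put $f_\lambda=\one_{E_\lambda}/\kappa_\delta(E_\lambda)$. On $E_\lambda$ we have
\[
L_\delta f_\lambda=1,\qquad L_\beta f_\lambda=\psi(\lambda):=\frac{\arctan(\lambda\tan\beta)}{\arctan(\lambda\tan\delta)},
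\]
where the numerator is $\pi/2$ if $\beta=\pi/2$. The function $\psi$ is analytic on $(0,\infty)$, equals $\beta/\delta>1$ at $\lambda=1$, and tends to $1$ at infinity. So $\psi(\lambda)\neq\psi(1)$ for some $\lambda\in(r/a,1)$. The images $f_1,f_\lambda$ and the points $|x|<\lambda a-r$ give all the lower bounds in (3).

For the upper bounds, let $r$ exceed the stated value. Suppose that two images $f_1,f_2$ in the data set have the same FBP on $U=\mcb(x,r)$. It suffices to show that either $f_1=f_2$, or $L_\beta f_1(x)=L_\beta f_2(x)$ for the pointwise values from \eqref{eq-disk}. We can then define $\Phi_x$ by the common value, and by zero on inputs that do not occur. Put $f=f_1-f_2$.

We first note that for $r>a(1-\sin\delta/\sin\beta)$ and a disk $E$ of radius $b\le a$,
\begin{equation}\label{eq-incl}
U\subset H_\delta(E)\quad\Longrightarrow\quad L_\beta\one_E(x)=2\beta/\pi .
\end{equation}
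Indeed, take the center at $0$, so that $|x\cdot v|\le b-r$ on $\mcs_\delta$. For $\delta\le\theta\le\beta$, the identity
\[
\sin(2\delta)\,v(\theta)=\sin(\theta+\delta)\,v_+-\sin(\theta-\delta)\,v_-
\]
gives $|x\cdot v(\theta)|\le(b-r)\sin\theta/\sin\delta<b$. Negative angles are symmetric. So $x\in H_\beta(E)$, and \eqref{eq-incl} follows.

In case (1), write $f_j=c_j\one_{E_j}$. By Corollary \ref{cor-ell} and Lemma \ref{lem-flat}, the FBP of a single disk cannot vanish on $U$. So $E_1=E_2$ forces $c_1=c_2$. If $E_1\neq E_2$, the corollary puts $U$ in the hull or the corners of each disk. The FBP is positive on the hull and negative on the corners, so the same alternative holds for both disks, and $c_1=c_2$. The required outputs agree by \eqref{eq-incl} or by the last statement of Lemma \ref{lem-flat}.

In case (2), $U$ cannot lie in $C_\delta(E)$ for a disk $E$ of radius $b\le a$. To see this, take the center at $0$. We would have $|x|\ge b+r$ and $x\in\mck_\delta$, so
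\[
(b+r)\cos\delta\le\max_\pm|x\cdot v_\pm|\le b-r ,
\]
contradicting $r>a\tan^2(\delta/2)$. Write $f=\sum c_j\one_{E_j}$ with distinct disks and $c_j\neq0$. By Corollary \ref{cor-ell}, $U$ lies in every hull. Thus $\sum c_j=0$, and \eqref{eq-incl} gives $L_\beta f(x)=0$.

In case (3) for ellipses, each $\Pi_\delta(E)$ lies in a strip of width $2a<2r$. Corollary \ref{cor-ell} therefore gives $f=0$. In case (4), $f=0$ by Theorem \ref{thm-class}, because the real part of an admissible curve cannot lie in finitely many lines.

It remains to treat $f\in L^2(\mcb(0,a))$ with $r>a$. Recall that $h\in L^2(\mbr)$ is zero if $h$ and $\operatorname{sgn}(D)h$ vanish on a common interval, because $h\pm\operatorname{sgn}(D)h$ are Hardy functions. Put $g=\operatorname{sgn}(D_t)f$. By \eqref{eq-hilb}, $f=-\operatorname{sgn}(D_s)g$ on $U$. Let $I\times J\subset U$ be an open rectangle in the coordinates $(s,t)$, and suppose that $f=0$ on $I'\times\mbr$ for a subinterval $I'\subset I$. Then $g=\operatorname{sgn}(D_s)g=0$ on $I'\times J$, so $g=0$ on $\mbr\times J$. Hence $f=\operatorname{sgn}(D_t)f=0$ on $I\times J$, so $f=0$ on $I\times\mbr$.

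Since $U$ contains points with $|s|>a$, this argument applies to one rectangle, and then to all of them along overlapping chains. As $U$ also contains points with $|t|>a$, there is a strip $\mbr\times J$ on which $f=g=0$. Thus $f=0$.
\end{proof}

\section{The disk experiment}\label{sec-disk}
Let $u_a=\one_{\mcb(0,a)}$. In \cite[Section 4.3]{WZ}, the reconstruction of $u_a$ deteriorates as $a$ grows. The condition defining $\mcd_{N,\eps}$ does not account for this. Indeed, scaling gives
\[
\frac{\|L_{\delta+\eps}u_a\|_{H^{-1/2}}^2}{\|u_a\|_{L^2}^2}=C\int_{\mck_{\delta+\eps}}\frac{|\hat u_1(\xi)|^2}{(1+|\xi|^2/a^2)^{1/2}}\,d\xi
\]
with an absolute constant $C$, and this increases with $a$ and $\eps$. So there is $N=N(\delta)$ such that $u_a\in\mcd_{N,\eps}$ for all $a\in[1/2,1]$ and all $\eps$. In particular, the two images in Theorem \ref{thm-main}(1) with $a=1$ can be taken in this class. We now measure the error that a bounded receptive field causes.

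\subsection{The least loss}
Let $0<r<a$, $E=\mcb(0,a)$ and $W=H_\delta(\mcb(0,a-r))$. Define
\[
\ell(a,r)=\frac{|W\cap E|\,|W\setminus E|}{|W|}.
\]
The points of $\overline W$ farthest from the origin are its two vertices, at distance $(a-r)/\sin\delta$. So $\ell(a,r)>0$ exactly when $r<a(1-\sin\delta)$. We consider the shallow networks of \cite[Section 4.4]{WZ}, here with biases and with filters of radius $r$:
\begin{equation}\label{eq-net}
\mcn g=\sum_{i=1}^na_i\,\sigma(K_i*g+b_i),\qquad K_i\in C_c^\infty(\mcb(0,r)),
\end{equation}
where $\sigma(y)=\max(y,\alpha y)$ and $0\le\alpha<1$.

\begin{theorem}\label{thm-loss}
Let $\mcx\supset W\cup E$ be a bounded open set. Every convolutional $r$-local operator with measurable output satisfies
\[
\|\mcn L_\delta u_a-u_a\|_{L^2(\mcx)}^2\ge\ell(a,r).
\]
The infimum of the left side over the networks \eqref{eq-net}, of all widths, equals $\ell(a,r)$. Moreover,
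\begin{equation}\label{eq-limit}
\lim_{r/a\to0}\frac{\ell(a,r)}{\|u_a\|^2_{L^2}}=1-\frac{\pi}{2(\delta+\cot\delta)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $g=L_\delta u_a$ and $\Psi(x)=g(x+\cdot)|_{\mcb(0,r)}$. The window $\mcb(x,r)$ lies in $H_\delta(E)$ exactly when $x\in\overline W$. So $\Psi$ is constant on $\overline W$, and $\mcn g$ takes one value $c$ there. The error is at least $(1-c)^2|W\cap E|+c^2|W\setminus E|$. The minimum is $\ell(a,r)$, attained at $c_0=|W\cap E|/|W|$.

Let $u=c_0$ on $\overline W$ and $u=u_a$ elsewhere. We show that $u$ is a limit in $L^2(\mcx)$ of outputs of \eqref{eq-net}. Suppose that $\Psi(x)=\Psi(y)$ with $x\ne y$. By Corollary \ref{cor-ell} applied to $\one_{E-x}-\one_{E-y}$, both windows lie in $H_\delta(E)$ or both lie in $C_\delta(E)$. In either case $u(x)=u(y)$. Thus $u=\Phi\circ\Psi$ for some $\Phi$. We can take $\Phi$ to be Borel, because $\Psi:\mbr^2\to L^2(\mcb(0,r))$ is continuous and the finitely many level sets of $u$ are countable unions of compact sets.

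We now use Cybenko's duality argument \cite{Cyb}. Let $h\in L^2(\mcx)$ be orthogonal to all outputs. For each filter $K$, the image of the measure $h\,dx$ under $K*g$ has compact support and annihilates all translates of $\sigma$. Since $\sigma''$ is a nonzero point mass, this image is zero. The filters are dense in $L^2(\mcb(0,r))$, so the image of $h\,dx$ under $\Psi$ has zero Fourier transform and vanishes. Hence $\int hu\,dx=0$. The outputs form a linear space, so $u$ lies in its closure.

Finally, $H_\delta(\mcb)$ consists of two sectors of angle $2\delta$ and four right triangles with legs $1$ and $\cot\delta$. Its area is $2(\delta+\cot\delta)$, which gives \eqref{eq-limit}.
\end{proof}

The disk experiment in \cite{WZ} has a missing angle of $80^\circ$, that is, $\delta=50^\circ$. The least loss is then positive once $a$ exceeds about $4.27\,r$. The least relative $L^2$ error tends to about $29\%$ as $a/r\to\infty$, even if the network is trained on the test image itself.

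\subsection{Further discussions}
The nominal receptive field of the U-Net in \cite{WZ} is comparable to the whole image, so Theorem \ref{thm-loss} does not apply to it literally. Effective receptive fields are often much smaller \cite{Luo}, and the bound survives a weak dependence on distant pixels. Suppose that $\mcn$ commutes with translations and that $|\mcn g(0)-\mcn h(0)|\le\eta$ whenever $g=h$ on $\mcb(0,r)$ and $\|g-h\|_{L^\infty}\le1$. By \eqref{eq-disk}, the values of $L_\delta u_a$ lie in an interval of length one. So the output stays within $\eta/2$ of a constant on $W$, and
\[
\|\mcn L_\delta u_a-u_a\|_{L^2(\mcx)}\ge\ell(a,r)^{1/2}-\tfrac12\eta|W|^{1/2}.
\]
We have not measured $\eta$ for the trained network of \cite{WZ}.

One could weaken \eqref{eq-task} by allowing arbitrary errors at frequencies outside $\mck_{\delta+\eps}$. A convolutional $r$-local operator with output in $L^2$ still fails on $u_a$ if $r<a(1-\cos\eps)$. In that case $W$ contains $av(\theta)$ for some $\theta\in(\delta,\delta+\eps)$. The output is constant near this point, so $(av(\theta),v(\theta))$ belongs to the wavefront set of the error. Hence the Fourier transform of the error cannot vanish on $\mck_{\delta+\eps}$. We do not know the critical radius for this weaker task.

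\section{Conclusion}\label{sec-conclude}
For local post-processing of the noiseless FBP, we found the critical receptive radius for enlarging the visible cone on disks, ellipses, polygons and general images supported in a disk. The lower bound for disks holds inside the classes $\mcd_{N,\eps}$, so the theory of \cite{WZ} cannot be extended to such networks without a condition relating the receptive field to the size of the objects. For piecewise constant images, every ambiguity on a window comes from admissible algebraic curves. Ellipses, which are widely used as training data, are the only bounded convex domains whose FBP is constant on an open set.

\end{document}
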